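\documentclass{article}
\usepackage[margin=1.125in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\Hr{\mathcal{H}_r}
\def\Id{\mathcal{I}}
\def\X{\bm{X}}
\def\Y{\bm{Y}}
\def\W{\bm{W}}
\def\U{\bm{U}}
\def\V{\bm{V}}
\def\E{\bm{E}}
\def\T{\bm{T}}
\def\x{\bm{x}}
\def\y{\bm{y}}
\def\z{\bm{z}}
\def\eps{\varepsilon}

\title{A Short Proof of Low CP-rank Recovery\\ by Iterative Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grotheer, Li, Ma, Needell and Qin stated an error bound for Iterative Hard Thresholding on tensors of low CP-rank, assuming a restricted isometry constant of at most $\frac12 2^{-n^\alpha}$. We give a proof of a few lines, valid under their hypotheses for all large $n$. It combines an entrywise estimate with the triangle inequality, and shows that the final accuracy is reached after one iteration. Some restriction on the parameters is unavoidable: without one, the statement is false for thresholding operators with the assumed guarantee. A separate argument proves the bound on the whole range of dimensions where it is true, up to a constant factor in the threshold.
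\end{abstract}

\section{Introduction}

In compressive sensing one seeks a sparse vector, or a low-rank matrix or tensor, from noisy linear measurements $\y=\A(\X)+\z$. Iterative Hard Thresholding (IHT) \cite{BD} alternates a gradient step with a map $\Hr$ back to the objects of sparsity or rank at most $r$. Starting from $\X^0=\bm 0$, it computes
\begin{equation}\label{eq:iht}
\W^j=\X^j+\A^*(\y-\A(\X^j)),\qquad \X^{j+1}=\Hr(\W^j).
\end{equation}
The standard analysis \cite{BD,F} applies a restricted isometry property on a subspace containing $\X$, $\X^j$ and $\X^{j+1}$, derives a contraction for the error, and sums a geometric series.

\subsection{The tensor setting}

Best low-rank approximations of tensors are hard to compute, so tensor IHT (TIHT) uses an approximate map $\Hr$. Rauhut, Schneider and Stojanac \cite{RSS} analyzed it for Tucker-type ranks, assuming that each thresholding step is nearly optimal. Grotheer, Li, Ma, Needell and Qin \cite{G} treated the CP-rank, the least number of outer products summing to a given tensor. They take $\Hr$ to be an algorithm with the guarantee of Song, Woodruff and Zhong \cite{SWZ}.

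Throughout, tensors lie in $\R^{n_1\times\dots\times n_d}$, with the largest mode first. We fix $\alpha,\eps>0$ and put
\[
n=n_1,\qquad N=n_1\cdots n_d,\qquad \eta=2^{-n^\alpha}\le\tfrac12 .
\]
(In \cite{G} the number $n$ is left implicit; it is the side length in \cite{SWZ}.) With the definitions recalled in Section~\ref{sec:main}, the main theorem of \cite{G} is the following assertion.

\begin{claim}[\cite{G}, Theorem 2.4]\label{claim}
Let $\X\in S_{r,1/\eta}$ and let $\Hr$ be admissible. Let $\A$ satisfy the TRIP on $S_{3r,1/\eta}$ with constant $\delta\le\eta/2$, and let $\|\A\|_{2\to2}\|\z\|_2\le\eta/2$. Then for all $j\ge0$,
\begin{equation}\label{eq:goal}
\|\X^{j+1}-\X\|_F\le(2\delta)^j\|\X^0-\X\|_F+\frac{2\sqrt{1+\delta}}{1-2\delta}\|\z\|_2+\frac{(1+\eps)\sqrt\eta}{1-2\delta}.
\end{equation}
\end{claim}

The argument in \cite{G} adapts that of \cite{RSS} and has a gap. Its Corollary 2.3 uses $\|(\Id-\A^*\A)\U\|_F\le\delta\|\U\|_F$ for low-rank $\U$. Restricted isometry bounds only the components of $(\Id-\A^*\A)\U$ in low-rank directions by this amount. The argument also applies the TRIP to differences of iterates, whose normalized factors need not be bounded.

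\subsection{Contributions and Organization}

Our main observation is that a constant as small as $2^{-n^\alpha}$ makes $\A^*\A$ close to the identity on the \emph{whole} space once $n$ is large. Theorem~\ref{thm:main} uses this to prove Claim~\ref{claim}, with a stronger conclusion, for every rank $r$ and all $n\ge n_0(d,\alpha,\eps)$. The proof needs no subspace spanned by the iterates, no expansion of a squared distance, no contraction and no geometric series.

We cannot prove Claim~\ref{claim} for all parameter values, because in that generality it is false. For $d\ge3$ and $\eps\le1$, we show that it holds when $(N/n)\eta^{3/2}\le c$ and fails when $(N/n)\eta^{3/2}\ge C$, where $c,C>0$ depend only on $d,r,\eps$. We also show that \eqref{eq:goal} holds in every dimension if $\eps$ is small enough and the TRIP is assumed in the form in which \cite{G} uses it.

The ingredients are known. Deducing higher-order isometry from order two is standard (compare \cite[Corollary 3.4]{NT}), and so is using the triangle inequality to control a thresholding step \cite{BD,NT}. What we add is that these two facts alone suffice here. The supplementary Section~\ref{sec:small} uses the usual expansion of the square \cite{F,RSS}. Conditions coupling $\eps$ to $\|\A\|_{2\to2}$ already appear in \cite{RSS,GD}. Our counterexample adapts those of Hegde, Indyk and Schmidt \cite[Section 3]{HIS} and Golbabaee and Davies \cite[Section IV-D]{GD} for other models.

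Section~\ref{sec:main} opens with the short proof, which is independent of everything after it. Section~\ref{sec:small} treats smaller dimensions, Section~\ref{sec:counter} gives the counterexample, and Section~\ref{sec:end} concludes.

\section{Main Results for CP-rank Recovery}\label{sec:main}

We begin with the setting of \cite{G}. For $R>0$, let
\[
S_{r,R}=\Big\{\X=\sum_{i=1}^r\x_{i1}\otimes\dots\otimes\x_{id}\ :\ \|\X\|_F=1,\ \|\x_{i\ell}\|_2\le R\Big\}.
\]
Zero factors are allowed, so $S_{2,1}\subseteq S_{3r,1/\eta}$.

\begin{definition}
A linear map $\A:\R^{n_1\times\dots\times n_d}\to\R^m$ satisfies the tensor restricted isometry property (TRIP) on a set $S$, with constant $\delta$, if
$\big|\|\A(\U)\|_2^2-\|\U\|_F^2\big|\le\delta\|\U\|_F^2$ for all $\U\in S$.
\end{definition}

\begin{definition}\label{def:adm}
Let $\gamma(\W)$ be the infimum of $\|\W-\Y\|_F$ over tensors $\Y$ of CP-rank at most $r$. A \emph{witness} for $\W$ is a sum $\Y$ of $r$ outer products, with factors of norm at most $1/\eta$, such that $\|\W-\Y\|_F^2\le\gamma(\W)^2+\eta$. A map $\Hr$ into the tensors of CP-rank at most $r$ is \emph{admissible} if, whenever $\W$ has a witness,
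\begin{equation}\label{eq:oracle}
\|\W-\Hr(\W)\|_F^2\le(1+\eps)\gamma(\W)^2+\eta .
\end{equation}
\end{definition}

This is the guarantee by which \cite[Theorem 2.2]{G} specifies the thresholding step, following \cite[Theorem 1.2]{SWZ}. For a randomized implementation, our bounds apply to each run in which the calls meet the guarantee.

Write $\B=\Id-\A^*\A$ and $e_j=\|\X^j-\X\|_F$, so that $e_0=1$. The TRIP says that $|\langle\B\U,\U\rangle|\le\delta\|\U\|_F^2$, and \eqref{eq:iht} gives
\begin{equation}\label{eq:res}
\W^j-\X=\B(\X^j-\X)+\A^*\z,\qquad\text{where }\|\A^*\z\|_F\le\eta/2 .
\end{equation}

\begin{theorem}[Recovery in one iteration]\label{thm:main}
Assume the hypotheses of Claim~\ref{claim}, and let $n$ be large enough that
\begin{equation}\label{eq:large}
(2+\eps)N\sqrt\eta\le\min\{1,\eps\}.
\end{equation}
Then $\|\X^{j+1}-\X\|_F\le(1+\eps)\sqrt\eta$ for all $j\ge0$. In particular, \eqref{eq:goal} holds.
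\end{theorem}

\begin{proof}
Let $\E_1,\dots,\E_N$ be the coordinate tensors. The tensors $\E_a$ and $\U_\pm=(\E_a\pm\E_b)/\sqrt2$, $a\ne b$, lie in $S_{2,1}$. Since $\B_{aa}=\langle\B\E_a,\E_a\rangle$ and $2\B_{ab}=\langle\B\U_+,\U_+\rangle-\langle\B\U_-,\U_-\rangle$, every entry of the $N\times N$ matrix $\B$ has absolute value at most $\delta$. Hence $\|\B\|_{2\to2}\le N\delta$.

Suppose $e_j\le1$, as is the case for $j=0$. By \eqref{eq:res} and \eqref{eq:large},
\[
\gamma(\W^j)\le\|\W^j-\X\|_F\le N\delta+\eta/2\le N\eta\le\sqrt\eta .
\]
So $\X$ is a witness for $\W^j$. The triangle inequality, \eqref{eq:oracle} and \eqref{eq:large} give
\[
e_{j+1}\le N\eta+\sqrt{(1+\eps)N^2\eta^2+\eta}\le(2+\eps)N\eta+\sqrt\eta\le(1+\min\{1,\eps\})\sqrt\eta .
\]
Since \eqref{eq:large} forces $\sqrt\eta\le\frac12$, we also have $e_{j+1}\le1$, and the induction continues.
\end{proof}

Because $N\sqrt\eta\le n^d2^{-n^\alpha/2}$, condition \eqref{eq:large} holds for all $n\ge n_0(d,\alpha,\eps)$. For example, $n\ge41$ suffices when $d=3$, $\alpha=1$ and $\eps=0.1$. The proof also shows that $\|\B\|_{2\to2}<1$. Thus, for large $n$, the hypothesis on $\delta$ in Claim~\ref{claim} itself forces $m\ge N$.

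The statement in \cite{G} ends by describing the eventual error as being of order $\eta$. This should read $\sqrt\eta$, as in \eqref{eq:goal}. Indeed, if $\A=\Id$ and $\z=\bm0$, then every $\W^j$ equals $\X$, and an admissible map may return $(1-\sqrt\eta)\X$.

\subsection{Recovery in smaller dimensions}\label{sec:small}

We now determine what remains true without \eqref{eq:large}. Put $K=N/n$ and $k=(3r)^{d-1}$.

\begin{theorem}\label{thm:small}
Under the hypotheses of Claim~\ref{claim}, the bound \eqref{eq:goal} holds in each of these cases:
\begin{enumerate}
\item[(a)] $\eps\le1$ and $K\eta^{3/2}\le\big(\eps/(16k)\big)^3$;
\item[(b)] the TRIP holds with constant $\delta$ on all tensors of CP-rank at most $3r$, and $\eps\,(2\|\B\|_{2\to2}+1)^2\le\delta\eta$.
\end{enumerate}
\end{theorem}

Here $\W^j$ may be far from $\X$. The next lemma shows that $\X$ is a witness nonetheless, and so replaces the faulty step in \cite{G}.

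\begin{lemma}\label{lem:step}
Let $\X\in S_{r,1/\eta}$ and $0\le b\le\sqrt\eta$. Suppose $\langle\W^j-\X,\Y-\X\rangle\le b\|\Y-\X\|_F$ for every $\Y$ of CP-rank at most $r$. If $\Hr$ is admissible, then
\[
e_{j+1}(e_{j+1}-2b)\le\eta+\eps\|\W^j-\X\|_F^2 .
\]
\end{lemma}

\begin{proof}
For every such $\Y$,
\begin{equation}\label{eq:square}
\|\W^j-\Y\|_F^2-\|\W^j-\X\|_F^2\ \ge\ \|\Y-\X\|_F\big(\|\Y-\X\|_F-2b\big)\ \ge\ -b^2 .
\end{equation}
Taking the infimum over $\Y$ shows that $\X$ is a witness. Now put $\Y=\X^{j+1}$ in the first inequality, and use \eqref{eq:oracle} with $\gamma(\W^j)\le\|\W^j-\X\|_F$.
\end{proof}

We use two further elementary facts. First, if the TRIP holds on a subspace, then polarization gives $|\langle\B\U,\V\rangle|\le\delta\|\U\|_F\|\V\|_F$ on that subspace.

Second, a choice of orthonormal bases in modes $2,\dots,d$ splits the tensor space into $K$ orthogonal \emph{fibers} $\R^n\otimes\bm f_2\otimes\dots\otimes\bm f_d$, each consisting of tensors of rank at most one. Any $3r$ given outer products are supported on a common set of at most $k$ fibers, for suitable bases. To see this, start the basis in each mode with a basis for the span of the factors in that mode.

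\begin{proof}[Proof of Theorem~\ref{thm:small}]
(a) A unit tensor supported on two fibers lies in $S_{2,1}$. If $\U$ and $\V$ are supported on $p$ and $p'$ fibers, then summing over pairs of fibers and using Cauchy--Schwarz gives
\[
|\langle\B\U,\V\rangle|\le\delta\sqrt{pp'}\,\|\U\|_F\|\V\|_F .
\]
Suppose $e_j\le1$, and let $\Y$ have rank at most $r$. Choose bases in which $\X,\X^j,\Y$ are supported on at most $k$ common fibers. Taking $p=k$ and $p'\in\{k,K\}$, we obtain from \eqref{eq:res}
\[
\langle\W^j-\X,\Y-\X\rangle\le k\eta\,\|\Y-\X\|_F,\qquad
\|\W^j-\X\|_F\le\delta\sqrt{kK}\,e_j+\eta/2 .
\]
The assumption implies $k\sqrt\eta\le\eps/16$ and $kK\eta^{3/2}\le1$. So Lemma~\ref{lem:step} applies with $b=k\eta$. Setting $q=\delta\sqrt{\eps kK}$, we get
\[
e_{j+1}\le2k\eta+\sqrt\eta+\sqrt\eps\,\|\W^j-\X\|_F\le qe_j+\sqrt\eta+3k\eta\le qe_j+(1+\eps/4)\sqrt\eta .
\]
Here $q^2\le\eps\sqrt\eta/4\le(\eps/8)^2$ and $\sqrt\eta\le1/16$. Hence $e_{j+1}\le1$, and the recursion holds for all $j$. The bound $e_1\le1$ gives \eqref{eq:goal} for $j=0$. For $j\ge1$,
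\[
e_{j+1}\le q^2+\frac{1+\eps/4}{1-\eps/8}\sqrt\eta\le\frac\eps4\sqrt\eta+\Big(1+\frac\eps2\Big)\sqrt\eta\le(1+\eps)\sqrt\eta .
\]

(b) Let $\zeta=\min\{\sqrt{1+\delta}\,\|\z\|_2,\ \eta/2\}$ and $b_j=\delta e_j+\zeta$. Suppose $e_j\le7/4$. Then $b_j\le\frac{11}{8}\eta\le\sqrt\eta$. By \eqref{eq:res} and the TRIP on the span of $\X,\X^j,\Y$, Lemma~\ref{lem:step} applies with $b=b_j$. Since $\|\W^j-\X\|_F\le2\|\B\|_{2\to2}+1$, it yields
\begin{equation}\label{eq:quad}
e_{j+1}(e_{j+1}-2b_j)\le(1+\delta)\eta .
\end{equation}
As $2b_j\le\frac{11}8$ and $(1+\delta)\eta\le\frac58<\frac74(\frac74-\frac{11}8)$, we get $e_{j+1}\le7/4$. So \eqref{eq:quad} holds for all $j$.

Now let $u_j=(2\delta)^j+(2\zeta+\sqrt\eta)/(1-2\delta)$, so that $e_0\le u_0$. If $e_j\le u_j$, then $u_{j+1}-2b_j\ge\sqrt\eta$, while $u_{j+1}\ge(1+\delta)\sqrt\eta$. Comparison with \eqref{eq:quad} gives $e_{j+1}\le u_{j+1}$, which implies \eqref{eq:goal}.
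\end{proof}

\subsection{Measurement maps for which the bound fails}\label{sec:counter}

Finally, we show that the threshold in Theorem~\ref{thm:small}(a) is optimal up to its constant.

\begin{theorem}\label{thm:counter}
Let $d\ge3$, $n_1,\dots,n_d\ge2$, $\eps\le1$, and $K\eta^{3/2}\ge36000\,kd\ln(d)/\eps$. Then there are $\X$, $\A$ and $\Hr$ satisfying the hypotheses of Claim~\ref{claim}, with $\z=\bm0$ and $\delta=\eta/2$, for which \eqref{eq:goal} fails at $j=1$. The map $\A$ satisfies the TRIP on all tensors of CP-rank at most $3r$.
\end{theorem}

Such parameters exist for all $d\ge3$, $r\ge1$ and $\eps\le1$: take all sides equal to a large $n$, and choose $\alpha$ so that $n^\alpha=10$.

\begin{proof}
By \cite[Theorem 1.1]{KT} (see also \cite{LNSU}), there is a unit tensor $\T$ whose inner product with each unit rank-one tensor is at most $10\sqrt{d\ln(d)/K}$ in absolute value. A tensor $\U$ of rank at most $3r$ is a sum of at most $k$ orthogonal rank-one tensors, by the fiber decomposition. Therefore
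\[
|\langle\T,\U\rangle|\le\mu\|\U\|_F,\qquad\text{where }\ \mu^2=\frac{100\,kd\ln d}{K}\le\frac{\eps\eta^{3/2}}{360}.
\]
Each fiber has dimension $n\ge2$, so we can choose a unit rank-one tensor $\X$ orthogonal to $\T$. Take $m=N$ and define $q,t>0$ and $\A$ by
\[
q^2=5\sqrt\eta,\qquad t^2=2q^2/\eps,\qquad\A(\U)=\U+t\langle\T,\U\rangle\X .
\]
Then $t\mu\le\eta/6$, so $\|\A(\U)-\U\|_F\le\frac\eta6\|\U\|_F$ when $\U$ has rank at most $3r$. This gives the TRIP with constant $\eta/2$. Moreover $\A^*\A(\X)=\X+t\T$, so the gradient step sends $(1-s)\X$ to $\X+st\T$.

For $s>0$, define $\Hr(\X+st\T)=(1-qs)\X$, and make any admissible choice on all other inputs. The computation \eqref{eq:square} with $b=st\mu$ shows that $\gamma(\X+st\T)^2\ge(1-\mu^2)s^2t^2$. Since $\mu^2\le\eps/4$,
\[
\|\X+st\T-(1-qs)\X\|_F^2=(1+\eps/2)s^2t^2\le(1+\eps)\,\gamma(\X+st\T)^2 .
\]
Thus $\Hr$ is admissible. The iterates are $\X^j=(1-q^j)\X$, so $e_2=5\sqrt\eta$. But the right side of \eqref{eq:goal} at $j=1$ equals $\eta+(1+\eps)\sqrt\eta/(1-\eta)<5\sqrt\eta$.
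\end{proof}

The example concerns $\Hr$ as specified by its guarantee, which is how \cite{G} introduces and uses it. It makes no assertion about the output of a particular implementation of \cite{SWZ}.

\section{Conclusion}\label{sec:end}

For large $n$, the recovery bound of \cite{G} follows from the TRIP on tensors with two nonzero entries and the triangle inequality, and one iteration suffices. For fixed $d\ge3$, $r$ and $\eps\le1$, the bound holds when $(N/n)2^{-3n^\alpha/2}$ is small and can fail when it is large. Beyond that threshold more must be assumed, for instance a thresholding accuracy matched to the norm of the measurement map, as in Theorem~\ref{thm:small}(b).

\end{document}
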